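# Nearest Neighbor Estimation Under Arbitrary Sampling and Arbitrary Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kulkarni and Posner bounded the cumulative risk of the nearest neighbor rule under arbitrary sampling by twice the cumulative Bayes risk plus a sum of powers of nearest neighbor distances. Their labels are conditionally independent with a fixed conditional distribution. We remove every assumption on the labels and lower the factor two to $1+1/k$, for any $k$. On every data sequence in every metric space, a rule that averages labels over the nearest neighbor tree has squared-error loss at most $1+1/k$ times that of any Hölder function, plus $(k+1)^2$ times the same sum scaled by the squared Hölder constant, plus a term for the first label. No rule has a smaller constant than $(k+1)^2$. We then determine, up to an absolute factor, the best possible remainder for every sequence of covering numbers. Finally, for an individual sample sequence and labels of high enough dimension, we show that the minimax remainder is exactly the cost of the cheapest resistor network with prescribed effective conductances.**

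***Index Terms*—Nearest neighbor, individual sequences, arbitrary sampling, arbitrary labels, covering numbers, effective resistance, minimax bounds.**

## I. Introduction

This paper concerns the sequential estimation of labels $y_t$ in a Hilbert space from samples $x_t$ in a metric space. The estimate $\hat y_t$ may use $x_t$ and all earlier pairs, and the cumulative loss is $L_n=\sum_{t=2}^n\|y_t-\hat y_t\|^2$. The nearest neighbor (NN) rule copies the label of the closest earlier sample, whose distance from $x_t$ we call $d_t$. Extending the i.i.d. theory of [2], [3], Kulkarni and Posner [1, Lemma 4, Theorem 2, Corollary 2] proved that for any sampling process in a totally bounded set $A$ this rule satisfies

$$E[L_n\mid X_1,\dots,X_n]\le 2\sum_{t=2}^n r^*(X_t)+(K+K_2)\sum_{t=2}^n d_t^{2\alpha},\qquad \sum_{t=2}^n d_t^{2\alpha}\le\sum_{l=1}^{n-1}[2\mathcal N^{-1}(l,A)]^{2\alpha}.\tag{1}$$

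Here $r^*$ is the conditional Bayes risk, $\mathcal N^{-1}(l,A)$ is the radius needed to cover $A$ with $l$ balls, and $K,K_2,\alpha$ come from Hölder conditions on the conditional mean and variance. Given all the samples, the labels must be independent draws from one conditional distribution. This excludes correlated noise, corrupted labels, and samples chosen in response to earlier labels. We show that a bound of the same form holds for *every* sequence of pairs, and we find its optimal versions.

Estimation under arbitrary sampling was developed further in [4], [5], and for noiseless labels in [6], [7]. Bhattacharjee, So, and Dasgupta [8] showed that the $k_n$-NN rule can fail once samples depend on past labels, and restored consistency by restricting the sampling process. For arbitrary bounded labels, regret bounds against Hölder functions are known [9]–[13]. They are of order $n^{1-\alpha/r}$ in dimension $r>2\alpha$, whereas the last term of (1) is of order $n^{1-2\alpha/r}$. Closest to our criterion is the work of Rakhlin and Sridharan [10, Theorem 3 and its proof], who allow a factor $1+1/k$ on the loss of the comparison function. For classes with entropy exponent $p$ (here $p=r/\alpha$), their remainder is of order $kn^{1-1/(p-1)}\log n$, $k\log^2n$, or $k\log n$ according as $p>2$, $p=2$, or $p<2$. For Hölder classes we obtain $kn^{1-2/p}$, $k\log k\log n$, and $k$, without bounding the labels. Extensions of noiseless bounds that are linear in the comparison loss are also asked for in [14].

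Section II defines a class of local averaging rules based on resistor networks. Section III contains the main result, which is the counterpart of (1) for arbitrary labels, and shows that its constant is exact. In Section IV we use more neighbors to improve the dependence on $k$. Section V gives matching upper and lower bounds for every sequence of covering numbers. Section VI finds the exact minimax remainder of an individual sample sequence.

## II. Problem Formulation and Preliminaries

### A. Estimation Problem

Let $A$ be a subset of a metric space $(\mathcal X,\rho)$, let $\mathcal Y$ be a real Hilbert space, and let $n\ge2$. The pairs $(x_t,y_t)\in A\times\mathcal Y$ are arbitrary. For $f:A\to\mathcal Y$ write

$$\ell_t(f)=\|y_t-f(x_t)\|^2,\qquad L_n(f)=\sum_{t=2}^n\ell_t(f).$$

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. We say that $f$ has modulus $\omega$ if $\|f(x)-f(x')\|\le\omega(\rho(x,x'))$ for all $x,x'$. The *Hölder case* is $\omega(u)=\sqrt K u^\alpha$ with $0<\alpha\le1$.

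For $k>0$ we seek bounds of the form

$$L_n\le\Big(1+\frac1k\Big)L_n(f)+w_1\ell_1(f)+V,\tag{2}$$

and we call $V$ the *remainder*. The first label has a weight $w_1>0$ of its own, since estimation starts from it alone. Put $w_t=1+1/k$ for $t\ge2$.

*Example 1:* The NN rule itself admits no useful bound of this kind. Take $x_1=1$, $x_2=0$, and $x_t=3^{-t}$ for $t\ge3$. Let $y_2=1$ and let all other labels be zero. For $f=0$ we have $L_n(f)=1$ and $\ell_1(f)=0$, and $\sum d_t^2\le2$. But $x_2$ is the nearest neighbor of every later sample, so $L_n=n-1$. Configurations of this type are used in [6].

### B. Network Rules

Suppose that at time $t$ we have a finite connected multigraph whose vertices include $1,\dots,t$. Each vertex $v$ is located at a point $x_v\in A$, and each edge $uv$ has a conductance $c_{uv}>0$, whose reciprocal is its resistance. Vertices and edges may be added over time but are never removed. For a function $g$ on the vertices define

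$$\mathcal E_t(g)=\sum_{uv}c_{uv}\|g_u-g_v\|^2,$$

$$Q_t(g)=\mathcal E_t(g)+\sum_{i<t}w_i\|y_i-g_i\|^2,\qquad q_t(g)=\mathcal E_t(g)+\sum_{i<t}w_i\|g_i\|^2.$$

We call $\mathcal E_t$ the *energy*, and write $\mathcal E_t(f)$ for the energy of $v\mapsto f(x_v)$.

For $t\ge2$ the form $q_t$ is positive definite, so $Q_t$ has a unique minimizer $\hat g$. The *network rule* is $\hat y_t=\hat g_t$. To interpret it, start a random walk at $t$ that chooses among the incident edges with weights $c_{uv}$ and, at a vertex $i<t$, may also stop, with weight $w_i$. The equations for $\hat g$ say that $\hat y_t$ is the expected label at the stopping point. It is thus a convex combination of earlier labels.

The *effective conductance* at time $t$ is

$$C_t=\inf\{q_t(g): g\text{ real-valued},\ g_t=1\}.$$

Expanding in an orthonormal basis gives $q_t(g)\ge C_t\|g_t\|^2$ for $\mathcal Y$-valued $g$. We often use the Cauchy–Schwarz inequality in the form

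$$\Big\|\sum_j z_j\Big\|^2\le\Big(\sum_j\frac1{c_j}\Big)\sum_jc_j\|z_j\|^2.\tag{3}$$

Prediction by minimizing a graph energy is well known [15]. It has been analyzed through effective resistances [16] and applied to growing graphs [17]. The next lemma adapts the ridge regression identity of Azoury and Warmuth [18] and Zhdanov and Kalnishkan [19]. Our contribution lies in the choice of networks and in proving their optimality.

*Lemma 1:* If $C_t\ge k+1$ for $2\le t\le n$, then the network rule satisfies (2) for every $f$, with $V=\mathcal E_n(f)$.

*Proof:* Let $m_1=0$, and for $t\ge2$ let $m_t$ be the minimum of $Q_t(g)+w_t\|y_t-g_t\|^2$. Since no edge is removed, $Q_t(\hat g)\ge m_{t-1}$. Since $\hat g$ minimizes $Q_t$, we have $Q_t(g)=Q_t(\hat g)+q_t(g-\hat g)$. Hence

$$Q_t(g)+w_t\|y_t-g_t\|^2\ge m_{t-1}+(k+1)\|g_t-\hat y_t\|^2+\frac{k+1}k\|y_t-g_t\|^2\ge m_{t-1}+\|y_t-\hat y_t\|^2$$

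by (3). Thus $L_n\le m_n$. Now bound $m_n$ by taking $g_v=f(x_v)$. ∎

### C. Covering Numbers

For totally bounded $A$, let $\epsilon_l=\epsilon_l(A)$ be the infimum of all $\epsilon$ such that $A$ is a union of $l$ sets of diameter at most $\epsilon$. Then $\mathcal N^{-1}(l,A)\le\epsilon_l\le2\mathcal N^{-1}(l,A)$ and $\epsilon_l\to0$. Define

$$D(u)=\sum_{1\le l\le\max(u,1)}\omega(\epsilon_l)^2.$$

Let $d_t(m)$ be the distance from $x_t$ to its $\min(m,t-1)$th nearest predecessor, so that $d_t=d_t(1)$. The following is essentially Theorem 2 and Lemma 7 of [1].

*Lemma 2:* For every sequence in $A$ and every integer $m\ge1$,

$$\sum_{t=2}^n\omega(d_t)^2\le D(n-1),\qquad\sum_{t=2}^n\omega(d_t(m))^2\le2mD(n/m).$$

*Proof:* Being finite in number, the samples can be split into $l$ groups of diameter at most $\epsilon_l$. A sample with $m$ predecessors in its group has $d_t(m)\le\epsilon_l$. As $x_1$ is first in its group, fewer than $ml$ times $t\ge2$ have $d_t(m)>\epsilon_l$. The $i$th largest of these distances is therefore at most $\epsilon_{\lfloor i/m\rfloor}$ for $i\ge m$, and at most $\epsilon_1$ for $i<m$. Sum over $i\le n-1$. ∎

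## III. Arbitrary Labels

### A. Bound on the Cumulative Loss

The *NN tree rule* joins each $t\ge2$ to its nearest predecessor $t'$ by one edge of conductance $(k+1)^2$, with ties broken in any way. It uses $w_1=(k+1)^2/k$. It needs no knowledge of $n$, $A$, the modulus, or the size of the labels.

*Theorem 1:* For every $k>0$, every sequence of pairs, every $n$, and every $f$, the NN tree rule satisfies

$$L_n\le\Big(1+\frac1k\Big)L_n(f)+(k+1)^2\Big[\frac{\ell_1(f)}k+\sum_{t=2}^n\|f(x_t)-f(x_{t'})\|^2\Big].$$

If $f$ has modulus $\omega$, the last sum is at most $\sum_t\omega(d_t)^2$, which is at most $D(n-1)$ when $A$ is totally bounded. In particular, in the Hölder case with $k=1$,

$$L_n\le2L_n(f)+4\ell_1(f)+4K\sum_{t=2}^nd_t^{2\alpha}.$$

*Proof:* By Lemmas 1 and 2 it suffices to show that $C_t\ge k+1$. We use induction on $t$. Let $g$ be real and let $p=t'$. We claim that

$$q_t(g)\ge(k+1)^2(g_t-g_p)^2+\frac{(k+1)^2}k\,g_p^2.$$

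The first term is the energy of the new edge. If $p=1$, the second term is $w_1g_1^2$. If $p\ge2$, the rest of $q_t(g)$ is at least

$$q_p(g)+w_pg_p^2\ge\Big(k+1+\frac{k+1}k\Big)g_p^2=\frac{(k+1)^2}k\,g_p^2$$

by the induction hypothesis. This proves the claim. The reciprocals of its two coefficients add up to $1/(k+1)$, so (3) gives $q_t(g)\ge(k+1)g_t^2$. ∎

The constant is exact for every $k$. This and all later lower bounds apply even to rules that are told the samples in advance.

*Proposition 1:* Let $A=[0,1]$ and $\mathcal Y=\mathbb R$. Suppose that for each $n$ some rule satisfies (2), with some $w_1$ and with $V=c\sum_td_t^2$, for all data and both functions $f(x)=\pm x$. Then $c\ge(k+1)^2$.

*Proof:* Let $\tau=k/(k+1)$, $x_1=0$, and $x_t=\tau^{n-t}$ for $2\le t\le n$. Take $y_t=0$ for $t<n$, $y_n=(k+1)\xi$, and $f(x)=\xi x$, with $\xi=\pm1$. For one of the two signs, $L_n\ge(k+1)^2$. We have $\ell_1(f)=0$, and as $n\to\infty$,

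$$L_n(f)\to k^2+\frac{\tau^2}{1-\tau^2}=k^2+\frac{k^2}{2k+1},\qquad\sum_td_t^2\to\frac{1-\tau}{1+\tau}=\frac1{2k+1}.$$

Hence $(k+1)^2\le k(k+1)+[k(k+1)+c]/(2k+1)$, which rearranges to $c\ge(k+1)^2$. ∎

### B. Extending the Results for Random Labels

*Corollary 1:* Let $A$ be totally bounded, and use the NN tree rule.

(a) For every infinite sequence of pairs and every uniformly continuous $f$,

$$\limsup_{n\to\infty}\frac1n\Big[L_n-\Big(1+\frac1k\Big)L_n(f)\Big]\le0.$$

(b) Let $(X_t,Y_t)$ be any process in $A\times\mathcal Y$ such that $Y_t$, given $X_t$ alone, has mean $m(X_t)$ and variance $r^*(X_t)$. If $m$ has modulus $\sqrt Ku^\alpha$, then

$$EL_n\le\Big(1+\frac1k\Big)\sum_{t=2}^nEr^*(X_t)+(k+1)^2\Big[\frac{Er^*(X_1)}k+K\sum_{l=1}^{n-1}[2\mathcal N^{-1}(l,A)]^{2\alpha}\Big].$$

*Proof:* In (a), $f$ is bounded and has a modulus that tends to zero at zero. Hence $D(n)/n\to0$. For (b), take $f=m$ in Theorem 1 and then take expectations. ∎

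Part (b) allows any dependence among the pairs and requires no smoothness of the variance. Under the independence assumption of [1], it also holds conditionally on the samples. Compared with (1), the cost is a different constant in the remainder and the term for the first label.

## IV. Estimation With Many Neighbors

By Proposition 1, a remainder stated in terms of the $d_t$ must grow like $k^2$. In terms of covering numbers one can do better, still using only the ranks of the distances.

Let $k\ge1$ and $H=\lceil\log_2(2k+1)\rceil$, and fix positive $p_0,\dots,p_{H-1}$ with sum at most one. The *rank rule* uses $w_1=2(k+1)$. For each $j<H$, each new vertex $t\ge2$ creates $2^{j+2}$ edges of *level* $j$, of conductance $(k+1)/(4^jp_j)$ each. One goes to each of its $2^{j+2}$ nearest predecessors. If there are too few predecessors, the surplus edges go to vertex 1.

The next lemma uses the expansion of small sets, in the spirit of isoperimetric bounds on resistance [20].

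*Lemma 3:* For every sample sequence, the rank rule has $C_t\ge k+1$ for all $t\ge2$.

*Proof:* Fix a real $g$. List in nonincreasing order those values $|g_i|$, $i\le t$, that exceed $|g_1|$, and continue the list indefinitely with $|g_1|$. Call the result $u_1\ge u_2\ge\cdots$. Then $|g_t|\le u_1$.

Let $m=2^j$ with $j<H$, and suppose that $u_m>u_{2m}$. The first $m$ entries then come from $m$ distinct vertices other than 1. Fewer than $2m$ vertices have $|g_i|>u_{2m}$, and vertex 1 is not among them. So of the $4m$ edges of level $j$ created by each of our $m$ vertices, at least $2m$ end at a vertex with $|g_i|\le u_{2m}$. The energy of level $j$ is therefore at least

$$\frac{2(k+1)}{p_j}(u_m-u_{2m})^2.$$

This also holds trivially when $u_m=u_{2m}$.

Let $M=2^H$. Either $u_M=|g_1|$, or at least $M-1\ge2k$ vertices $2\le i<t$ have $|g_i|\ge u_M$. In both cases $\sum_{i<t}w_ig_i^2\ge2(k+1)u_M^2$. Applying (3) to $u_1=u_M+\sum_{j<H}(u_{2^j}-u_{2^{j+1}})$ gives

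$$g_t^2\le\frac{1+\sum_jp_j}{2(k+1)}\,q_t(g)\le\frac{q_t(g)}{k+1}.\qquad∎$$

*Theorem 2:* Let $A$ be totally bounded. For every sequence of pairs, every $n$, every $\omega$, and every $f$ with modulus $\omega$, the rank rule satisfies (2) with

$$V=4(k+1)\sum_{j<H}\frac1{2^jp_j}\sum_{t=2}^n\omega\big(d_t(2^{j+2})\big)^2\le32(k+1)\sum_{j<H}\frac{D(n/2^{j+2})}{p_j}.$$

*Proof:* Each edge of level $j$ created by $t$, surplus or not, has length at most $d_t(2^{j+2})$. The first expression therefore bounds $\mathcal E_n(f)$. Apply Lemmas 3, 1, and 2. ∎

*Corollary 2:* Take $p_j=1/[(j+1)(j+2)]$. Suppose that $\epsilon_l\le\beta l^{-1/r}$ for all $l$, as holds for bounded subsets of $\mathbb R^r$. In the Hölder case with $\theta=2\alpha/r<1$, and for $1\le k\le n$,

$$V\le c_\theta\,kK\beta^{2\alpha}n^{1-\theta},$$

where $c_\theta$ depends only on $\theta$.

*Proof:* We have $D(u)\le K\beta^{2\alpha}\max(u,1)^{1-\theta}/(1-\theta)$. For $j<H$ we have $2^j<2k+1\le3n$, so $\max(n/2^{j+2},1)\le3n/2^j$. The series $\sum_j(j+1)(j+2)2^{-j(1-\theta)}$ converges. ∎

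One rule achieves this for all $r,\alpha,K,\beta$ at once. A remainder of this order is what is needed for the optimistic rate hypothesized in [10, Remark 1], in the case of Hölder classes. It cannot be improved on $[0,1]^r$, where the following applies with $\delta=n^{-1/r}$.

*Proposition 2:* Suppose that $A$ contains $n$ points at mutual distances at least $\delta$. If a rule satisfies (2) for all real labels and all $f$ with modulus $\sqrt Ku^\alpha$, then $V\ge(k+1)(n-1)K\delta^{2\alpha}/4$.

*Proof:* Use these points as samples. Let $b=\sqrt K\delta^\alpha/2$, and let the $\xi_t$ be independent uniform signs. Put $f(x_1)=y_1=0$, and for $t\ge2$ put $f(x_t)=b\xi_t$ and $y_t=(k+1)b\xi_t$. The formula $\min_t[f(x_t)+\sqrt K\rho(x,x_t)^\alpha]$ extends $f$ to $A$ with the required modulus. Then $EL_n\ge(n-1)(k+1)^2b^2$, while $(1+1/k)L_n(f)=(n-1)k(k+1)b^2$. ∎

## V. Sharp Bounds in Terms of Covering Numbers

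We now treat arbitrary covering numbers and moduli. Let $k=2^h$ for an integer $h\ge1$, let $J=\lfloor\log_2n\rfloor$, and fix $\delta_0\ge\dots\ge\delta_{J-1}>0$. Put $a_j=2^{j/2}\omega(\delta_j)$ for $j<J$ and $a_j=0$ for $j\ge J$. Define

$$\Gamma_h(a)=\sum_{s\ge0}\Big(\sum_{sh\le j<(s+1)h}|a_j|\Big)^2.$$

Its square root is a norm. We show that the optimal remainder is of order $k\Gamma_h(a)$.

When $\delta_j=\epsilon_{2^j}$, the quantity $\Gamma_1(a)$ is within a factor of three of the Kulkarni–Posner sum $D(n-1)$. For $h\ge J$, $\Gamma_h(a)$ is the square of the chaining sum $\sum_ja_j$. These two familiar quantities are thus the extreme cases of one formula.

### A. Upper Bound

The network uses a hierarchy of nets, as do the algorithms of [11]–[13]. Its distinctive feature is that a sample is attached at a depth set by the number of earlier samples near it.

*Theorem 3:* There is a network rule, depending on $n,k,\omega$, and the $\delta_j$, with the following property. For every $A$ with $\epsilon_{2^j}(A)\le\delta_j$ for all $j<J$, every sequence of pairs, and every $f$ with modulus $\omega$, (2) holds with

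$$w_1=2(k+1),\qquad V=500(k+1)\Gamma_h(a).$$

*Proof:* Let $\lambda=10(k+1)$ and $T_s=\sum_{sh\le j<(s+1)h}a_j$.

We first build a tree of auxiliary vertices. When $x_t$ arrives, do the following for $j=0,\dots,J-1$ in turn. If no vertex of level $j$ lies within $\delta_j$ of $x_t$, create one at $x_t$, and if $j\ge1$ give it a parent of level $j-1$ within distance $\delta_{j-1}$. Vertices of level $j$ are more than $\delta_j$ apart, so there are at most $2^j$ of them. The single vertex of level 0 lies at $x_1$, and we identify it with vertex 1.

Give each edge between levels $j$ and $j+1$ the conductance $\lambda T_{\lfloor j/h\rfloor}/a_j$. A path descending from level $sh$ to a level at most $(s+1)h$ then has total resistance at most $1/\lambda$.

Next we attach the samples. At time $t\ge2$, choose a vertex of level $J-1$ within $\delta_{J-1}$ of $x_t$, and let $v_j(t)$ be its ancestor at level $j$. Let $S=\lfloor(J-1)/h\rfloor$. The *stage* of $t$ is the least $s<S$ for which fewer than $2k$ earlier times $i\ge2$ of stage $s$ have $v_{sh}(i)=v_{sh}(t)$. If there is no such $s$, the stage is $S$. When $t$ has stage $s$, join it to $v_l(t)$, where $l=\min\{(s+1)h,J-1\}$, by an edge of conductance $\lambda$.

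We check that $C_t\ge k+1$. If $t$ has stage 0, a path of resistance at most $2/\lambda$ joins it to vertex 1. By (3), $1/C_t\le2/\lambda+1/w_1\le1/(k+1)$.

If $t$ has stage $s\ge1$, then $2k$ earlier times of stage $s-1$ share its ancestor at level $(s-1)h$. Each is joined to $t$ by a path of resistance at most $5/\lambda$, since it consists of two attaching edges, at most two blocks of levels upward, and at most one block downward. Given a real $g$, let $i$ be the one of these times with the smallest $|g_i|$. Then

$$q_t(g)\ge\frac\lambda5(g_t-g_i)^2+2(k+1)g_i^2\ge(k+1)g_t^2.$$

It remains to bound $\mathcal E_n(f)$. There are at most $2^{j+1}$ edges between levels $j$ and $j+1$, so the tree contributes at most

$$\sum_{j<J}2^{j+1}\omega(\delta_j)^2\,\frac{\lambda T_{\lfloor j/h\rfloor}}{a_j}=2\lambda\Gamma_h(a).$$

At most $4\cdot2^l$ samples are attached at level $l$. Indeed, for $l=(s+1)h<J-1$ their number is at most $2k\cdot2^{sh}=2\cdot2^l$, and for $l=J-1$ it is at most $n<4\cdot2^l$. Following the chain of ancestors shows that $f$ changes by at most $\sum_{l\le j<J}\omega(\delta_j)$ across an edge attached at level $l$. By the triangle inequality in $\ell_2$, the attaching edges contribute at most

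$$4\lambda\sum_l\Big(\sum_{d\ge0}2^{-d/2}a_{l+d}\Big)^2\le4\lambda(2+\sqrt2)^2\sum_ja_j^2\le48\lambda\Gamma_h(a).$$

Thus $\mathcal E_n(f)\le50\lambda\Gamma_h(a)$, and Lemma 1 applies. ∎

### B. Lower Bound

The comparison function below follows the signs of the noise at many scales, an idea familiar from optimal matching [21]. We apply it to one block of scales at a time, in such a way that the gains add up.

*Theorem 4:* There are a space $A$ with $\epsilon_{2^j}(A)=\delta_j$ for all $j<J$, and a sequence of $n$ samples in $A$, with the following property. If a rule satisfies (2), with any $w_1$, for all real labels and all $f$ with modulus $\omega$, then

$$V\ge k\,\Gamma_h(a)/1600.$$

*Proof:* Let $A=\{0,1\}^J$, where distinct strings whose longest common prefix has length $j$ are at distance $\delta_j$. This is an ultrametric. The $2^j$ prefixes of length $j$ define sets of diameter $\delta_j$, and there are $2^{j+1}$ points at mutual distances at least $\delta_j$. Hence $\epsilon_{2^j}=\delta_j$.

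Put $\omega_j=\omega(\delta_j)$ for $j<J$ and $\omega_j=0$ otherwise. Let

$$\gamma_j=(\omega_j-\omega_{j+1})/2,\qquad b_j=2^{j/2}\gamma_j,\qquad h'=\max(1,h-2).$$

Then $b_j\ge0$ and $a_j=2\sum_{d\ge0}2^{-d/2}b_{j+d}$. Since $h\le3h'$, an interval of length $h$ meets at most four of the blocks of length $h'$. Splitting the intervals at block boundaries and applying Cauchy–Schwarz shows that each shifted sequence $(b_{j+d})_{j\ge0}$ has $\Gamma_h$ at most $4\Gamma_{h'}(b)$. The triangle inequality now gives

$$\Gamma_h(a)\le16(2+\sqrt2)^2\,\Gamma_{h'}(b)\le200\,\Gamma_{h'}(b).\tag{4}$$

The first sample is the zero string, with label zero. There follows one *round* for each nonempty block $W=\{j:sh'\le j<e\}$, where $e=\min\{(s+1)h',J\}$, in order of increasing $s$. The round presents the $N=2^{e-1}$ strings whose last 1 is in position $e$. Altogether this takes at most $2^J\le n$ steps, and any remaining steps repeat the first pair.

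Give each string $x$ of each round an independent uniform sign $\xi_x$. For $j\in W$ and $v\in\{0,1\}^j$, let $G_v$ be the set of strings of the round that begin with $v1$. Then $|G_v|\ge2^{e-j-2}$. Define $f_j$ on all of $A$ by

$$f_j(x)=\gamma_j\operatorname{sgn}\sum_{x'\in G_v}\xi_{x'}\quad\text{if $x$ begins with $v1$},$$

and $f_j(x)=0$ if bit $j+1$ of $x$ is zero. Let $f=\sum_{j<J}f_j$. If two strings share their first $i$ bits, their values of $f$ differ by at most $2\sum_{j\ge i}\gamma_j=\omega_i$. So $f$ has modulus $\omega$. It vanishes at the zero string.

In the round of $W$, let $B=\sum_{j\in W}b_j$ and $F=\sum_{j\in W}f_j$, and use the labels

$$y=\sum_{j<sh'}f_j(x)+\frac z{\sqrt N}\,\xi_x,$$

where the number $z$ is chosen below. The sign $\xi_x$ is independent of the first term and of all earlier labels. Hence the expected loss of the rule in the round is at least $z^2$. The functions $f_j$ with $j\ge e$ vanish on the round, so $y-f(x)=z\xi_x/\sqrt N-F(x)$. We claim that $z$ can be chosen so that the round contributes at least $kB^2/8$ to $E[L_n-(1+1/k)L_n(f)]$.

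If $h\le2$, then $W=\{e-1\}$, each $G_v$ is a single string, and $F(x)=B\xi_x/\sqrt N$. With $z=B$ the loss of $f$ is zero, and the contribution is at least $B^2\ge kB^2/4$.

If $h\ge3$, we use the Khintchine inequality $E|\xi_1+\dots+\xi_m|\ge\sqrt{m/2}$ [22]. With sums taken over the round,

$$E\sum_x\xi_xF(x)\ge\sum_{j\in W}\gamma_j2^j\sqrt{2^{e-j-3}}=\frac{B\sqrt N}2,\qquad\sum_xF(x)^2\le N2^{-sh'}B^2\le\frac{kB^2}8.$$

Take $z=kB/2$. The expected loss of $f$ in the round is at most $z^2-zB+kB^2/8=z^2-3kB^2/8$. The contribution is therefore at least $3kB^2/8-z^2/k=kB^2/8$, as claimed.

Summing over the rounds gives $V\ge k\Gamma_{h'}(b)/8$, and (4) completes the proof. ∎

*Corollary 3:* In the Hölder case, let $\delta_j=2^{-j/r}$ and $2\le k=2^h\le n$. Up to factors depending only on $\alpha/r$, the smallest remainder valid for all spaces with $\epsilon_{2^j}\le\delta_j$, $j<J$, is

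$$\begin{cases}Kk\,n^{1-2\alpha/r},&r>2\alpha,\\ Kk\log k\,\log n,&r=2\alpha,\\ Kk,&r<2\alpha.\end{cases}$$

*Proof:* Here $a_j=\sqrt K\,2^{j(1/2-\alpha/r)}$ for $j<J$. If $r\ne2\alpha$, the sequence is geometric and $\Gamma_h(a)$ is of order $\max_ja_j^2$. If $r=2\alpha$, then $\Gamma_h(a)$ is of order $KhJ$, because $h\le J$. Apply Theorems 3 and 4. ∎

Theorem 4 concerns a worst space with the given covering numbers, and it places no bound on the labels. When the labels are bounded, $r<2\alpha$, and $k$ is large, the regret bounds of [10], [11] give a smaller remainder.

## VI. Individual Sample Sequences

We finally show that, for labels of high dimension, nothing is lost by using network rules. Fix distinct samples $x_1,\dots,x_n$, numbers $k>0$ and $w_1>k+1$, and a modulus $\omega$. Put $A=\{x_1,\dots,x_n\}$ and $\omega_{ij}=\omega(\rho(x_i,x_j))$. Let $V^*$ be the infimum of all $V$ for which some rule, linear or not and knowing the samples, satisfies (2) for all labels and all $f$ with modulus $\omega$.

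For $c=(c_{ij})_{i<j}\ge0$, let $C_t(c)$ be the effective conductance when the whole network $c$ on $\{1,\dots,n\}$ is present from the start.

*Theorem 5:* If $\dim\mathcal Y\ge n-1$, then

$$V^*=\min\Big\{\sum_{i<j}c_{ij}\omega_{ij}^2:\ c\ge0,\ C_t(c)\ge k+1\text{ for }2\le t\le n\Big\},$$

and the network rule of a minimizer attains $V^*$.

*Proof:* Each $C_t$ is an infimum of affine functions of $c$, so it is concave and upper semicontinuous. If all the $c_{ij}$ are large, then $C_t\ge(1/w_1+1/c_{1t})^{-1}>k+1$. The program is thus convex and strictly feasible. As the $\omega_{ij}$ are positive, it has a minimizer $c$.

This network is connected. Otherwise, let $g$ be the indicator of a component not containing 1, and let $t$ be the least vertex of that component. Then $q_t(g)=0$, contrary to feasibility. Lemma 1 now gives $V^*\le\sum c_{ij}\omega_{ij}^2$.

For the converse, let $g^t$ minimize $q_t(g)$ over real $g$ with $g_t=1$. The matrix $M_t$ of $q_t$ is positive definite near $c$. Hence $C_t=1/(M_t^{-1})_{tt}$ is smooth there, with $\partial C_t/\partial c_{ij}=(g_i^t-g_j^t)^2$ at $c$. By strict feasibility, the Kuhn–Tucker conditions hold. They provide $\mu_2,\dots,\mu_n\ge0$ such that $\mu_t=0$ unless $C_t=k+1$, and

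$$\sum_t\mu_t(g_i^t-g_j^t)^2\le\omega_{ij}^2,\quad\text{with equality if }c_{ij}>0.\tag{5}$$

Take orthonormal vectors $e_2,\dots,e_n$ and independent uniform signs $\xi_2,\dots,\xi_n$. Define

$$f(x_i)=\sum_{t=2}^n\xi_t\sqrt{\mu_t}\,g_i^t\,e_t.$$

By (5), $f$ has modulus $\omega$. Let $y_1=0$, and for $i\ge2$ let

$$y_i=(k+1)\xi_i\sqrt{\mu_i}\,e_i+\sum_{2\le t<i}\xi_t\sqrt{\mu_t}\,g_i^t\,e_t.$$

The labels before time $t$ do not involve $\xi_t$, so every rule has $EL_n\ge(k+1)^2\sum_t\mu_t$. Computing one coordinate at a time gives

$$\sum_{i=1}^nw_i\ell_i(f)=\sum_t\mu_t\Big[k(k+1)+\sum_{i<t}w_i(g_i^t)^2\Big].$$

Whenever $\mu_t>0$ we have $q_t(g^t)=k+1$. Therefore

$$V^*\ge\sum_t\mu_t\Big[k+1-\sum_{i<t}w_i(g_i^t)^2\Big]=\sum_t\mu_t\sum_{i<j}c_{ij}(g_i^t-g_j^t)^2=\sum_{i<j}c_{ij}\omega_{ij}^2,$$

where the last step uses the equality case of (5). ∎

## VII. Conclusion

The Kulkarni–Posner bound needs no probabilistic assumption once the nearest label is replaced by a suitable average over the nearest neighbor tree. The factor two can then be lowered to $1+1/k$, and the exact price in terms of nearest neighbor distances is $(k+1)^2$. In terms of covering numbers, the optimal remainder is of order $k\Gamma_h(a)$. For a known sample sequence and labels of high dimension, it equals the value of a network design problem. We have not determined the exact value for scalar labels, nor whether the bound of Theorem 3 can be attained without knowing the modulus and the covering numbers.
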